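# Minimax Regret and a Conditioning Threshold for Low-Rank Bandits with General Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the arm-set-dependent $\sqrt T$ regret bound of Jang, Zhang and Jun (2024) for low-rank bandits can be improved. The arms are $d\times d$ matrices of operator norm at most one, and there may be infinitely many of them. When the arm set and the rank-$r$ parameter are both well conditioned, their bound is $\tilde O(rd^{5/4}\sqrt T)$. We show that the minimax regret in this case is $\tilde\Theta(rd\sqrt T)$. The upper bound comes from estimating the second-order subspace error with fresh samples, which stops a linear bandit algorithm from amplifying it.

We then show that good conditioning is necessary. Let $h$ be the product of the condition numbers of the arm set and the parameter. At fixed rank, the minimax regret lies between $d\min\{h,d\}^{1/4}\sqrt T$ and $d\,h^{1/2}\sqrt T$, up to logarithms. Hence the rate $d^{1+o(1)}\sqrt T$ is attainable exactly when $h=d^{o(1)}$. In terms of the design constant $B_{\min}$, the lower bound is $\tilde\Omega(d^{1/2}B_{\min}^{1/4}\sqrt T)$ for $B_{\min}$ up to $d^3$.

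## 1 Introduction and related work

Rewards that depend on the interaction of two sets of features, such as those of a drug and a protein, are often modeled by a low-rank matrix. In the resulting bandit problem (Jun et al., 2019; Lu et al., 2021), the learner picks $A_t$ from a fixed set $\mathcal A\subset\mathbb R^{d\times d}$ and observes $\langle\Theta^*,A_t\rangle$ plus noise of level $\sigma$. A matrix of rank $r$ has about $rd$ degrees of freedom. The natural target for the regret is therefore $\sigma rd\sqrt T$, the rate of a linear bandit of that dimension.

Jang, Zhang and Jun (2024), hereafter JZJ, related the regret to the geometry of $\mathcal A$. We work in the setting of their $\sqrt T$ bound.

**Assumption 1 (arm set).** $\mathcal A$ is compact, spans $\mathbb R^{d\times d}$, and lies in the unit operator norm ball $\mathcal B_{\rm op}(1)$.

**Assumption 2 (parameter).** $\Theta^*$ has rank $r\le d/2$, its $r$-th singular value is at least $\lambda$, and $\|\Theta^*\|_*\le S$. We write $\kappa=S/\lambda\ge r$.

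JZJ measure the geometry by two design constants, $B_{\min}\ge d^2$ and $C_{\min}\le 1/d$, which we recall in Section 2. Their algorithm LPA-ESTR has regret $\tilde O(\sigma\kappa d^{1/4}\sqrt{B_{\min}T})$. Even at the best possible values of $\kappa$ and $B_{\min}$, this misses the target by a factor of $d^{1/4}$. That factor comes from the amplification of model error in a linear bandit, which cannot be avoided for general misspecified models (Du et al., 2020; Lattimore et al., 2020). This leads to our first question:

> *Is the factor $d^{1/4}$ necessary, or can every well-conditioned arm set be played with regret $\tilde O(\sigma rd\sqrt T)$?*

The lower bounds of Lu et al. (2021) and JZJ use parameters whose singular values vanish as $T$ grows, and neither exceeds the order $\sigma rd\sqrt T$. They leave open whether the leading term needs to depend on $\mathcal A$ at all. JZJ list a geometry-dependent lower bound as an open problem. Our second question is:

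> *Must the coefficient of $\sqrt T$ grow as the arm set becomes worse conditioned?*

To state the answers, consider arm sets with $C_{\min}\ge C$ and set
$$h=\frac{\kappa}{dC},\qquad \bar h=\min\{h,d\}.$$

| | Coefficient of $\sigma\sqrt T$ | $C\asymp1/d$, $\kappa\asymp r$ | $r=1$, $\kappa=2$, $C=d^{-1-\gamma}$ |
|---|---|---|---|
| LowLOC (Lu et al., 2021) | $\sqrt r\,d^{3/2}$ | $\sqrt r\,d^{3/2}$ | $d^{3/2}$ |
| LPA-ESTR (JZJ) | $\kappa d^{1/4}\sqrt{B_{\min}}$ | $rd^{5/4}$ | $d^{5/4+\gamma/2}$ |
| **Upper bound** (Theorem 4.1) | $d\sqrt{rh}$ | $rd$ | $d^{1+\gamma/2}$ |
| **Lower bounds** (Theorems 5.1, 5.2) | $d\max\{r,\bar h^{1/4}\}$ | $rd$ | $d^{1+\gamma/4}$ |

*Table 1. Leading terms for general arm sets, without logarithmic factors. Here $0<\gamma\le1$.*

Our contributions are the following.

**First,** we estimate the block of $\Theta^*$ that lies outside the estimated row and column spaces (Theorem 3.1). In the well-conditioned case, the error on arms fixed in advance is smaller by a factor of $\sqrt{rd}$ than the uniform error bound.

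**Second,** this gain cancels the amplification. The resulting algorithm has regret $\tilde O(\sigma d\sqrt{rhT})$ for any number of arms (Theorem 4.1). A lower bound on $\mathcal B_{\rm op}(1)$ shows that this is optimal in $r$, $d$ and $T$ when $h\asymp r$ (Theorem 5.1).

**Finally,** we construct arm sets on which every algorithm has regret $\tilde\Omega(\sigma d\,\bar h^{1/4}\sqrt T)$ at all sufficiently long horizons (Theorem 5.2). So polynomial dependence on the geometry cannot be removed. For $r\ge2$, neither can polynomial dependence on $\kappa$.

Our bounds match in the well-conditioned case and locate the threshold. They do not determine the exponent of $h$ beyond it. Appendix A discusses further related work.

## 2 Preliminaries

**Basic notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a distribution $\pi$ on $\mathcal A$, let $Q(\pi)=\mathbb E_{\pi}[\operatorname{vec}(A)\operatorname{vec}(A)^\top]$. For a matrix $W$, let $\|W\|_{Q^{-1}}^2=\operatorname{vec}(W)^\top Q^{-1}\operatorname{vec}(W)$. The design criterion of JZJ is
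$$B(Q)=\max\Big\{\max_{\|u\|=1}\sum_{j}\|ue_j^\top\|^2_{Q^{-1}},\ \max_{\|v\|=1}\sum_{i}\|e_iv^\top\|^2_{Q^{-1}}\Big\}.$$
The two design constants are $B_{\min}=\min_\pi B(Q(\pi))$ and $C_{\min}=\max_\pi\lambda_{\min}(Q(\pi))$. They satisfy $d^2\le B_{\min}\le d/C_{\min}$, with equality throughout for $\mathcal B_{\rm op}(1)$ (JZJ, Lemma 3.6 and Appendix D). We also use
$$\nu=\min\{1/C_{\min},\ rB_{\min}\},\qquad G=\sqrt{d\,\nu B_{\min}}.$$
Since $B_{\min}\le d\nu$,
$$d^2\le B_{\min}\le G\le\min\{d/C_{\min},\ \sqrt{rd}\,B_{\min}\}.\tag{1}$$

**Low-rank bandits.** In round $t\le T$, where $T\ge 2$, the reward is $y_t=\langle\Theta^*,A_t\rangle+\eta_t$. The noises are independent, centered and $\sigma$-subgaussian. The learner knows $\mathcal A,r,\lambda,S,\sigma$ and $T$. Its regret is
$$\mathrm{Reg}(T)=T\max_{A\in\mathcal A}\langle\Theta^*,A\rangle-\sum_{t=1}^T\langle\Theta^*,A_t\rangle .$$
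The minimax regret is
$$R_T^*(C,\kappa)=\sup_{\mathcal A:\,C_{\min}\ge C}\ \inf_{\text{learner}}\ \sup_{\Theta^*,\,\text{noise}}\mathbb E\,\mathrm{Reg}(T),$$
where the suprema respect Assumptions 1 and 2.

**Designs with small support.** The next lemma lets us round designs cheaply.

**Lemma 2.1.** For every distribution $\pi$ on a compact subset of $\mathbb R^m$, there is a distribution $\pi'$ on at most $9(m+1)$ points of that set with $\mathbb E_{\pi'}aa^\top\succeq\frac14\mathbb E_\pi aa^\top$.

## 3 FreshSchur: An estimator of the second-order term

Apply Lemma 2.1 to the average of the designs that attain $B_{\min}$ and $C_{\min}$, and call the result $\pi^\circ$. A *probe of size $n$* pulls each arm $A$ in the support of $\pi^\circ$ exactly $\lceil n\pi^\circ(A)\rceil$ times. It returns the ordinary least squares estimate of $\Theta^*$ from these pulls alone, and it takes at most $n+18d^2$ rounds. For a confidence parameter $\ell\ge1$, put
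$$\varepsilon=4\sigma\sqrt{B_{\min}\ell/n},\qquad\tau=4\sigma\sqrt{\nu\ell/n},\qquad\text{so that }\varepsilon\le\sqrt d\,\tau .$$

A first probe gives the pilot estimate $\Theta_0$. Let $\hat U\hat\Sigma\hat V^\top$ be its rank-$r$ truncated SVD, and set $P=I-\hat U\hat U^\top$ and $P'=I-\hat V\hat V^\top$. Then
$$\langle A,\Theta^*\rangle=\langle\phi(A),\Theta^*\rangle+\langle A,Z\rangle,\qquad \phi(A)=A-PAP',\quad Z=P\Theta^*P'.\tag{2}$$
The features $\phi(A)$ lie in a space of dimension $k=r(2d-r)$. The remainder $Z$ has nuclear norm of order $r\varepsilon^2/\lambda$.

Explore-subspace-then-refine algorithms use only a norm bound on $Z$. We estimate it instead. The rank constraint determines $Z$ from the other three blocks of $\Theta^*$ through a Schur complement. Algorithm 1 evaluates that formula by a fixed-point iteration, with a new probe at every step.

> **Algorithm 1: FreshSchur**
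>
> **Input:** $\hat U,\hat\Sigma,\hat V$ and a probe size $n$.
>
> 1. Set $L=\lceil\log_4d\rceil$ and $W_0=0\in\mathbb R^{r\times d}$.
> 2. For $i=1,\dots,L$, take a new probe $\Theta_i$ and set $W_i=W_{i-1}+\hat\Sigma^{\dagger}\hat U^\top\Theta_i(P'-\hat VW_{i-1})$.
> 3. Take a new probe $\Theta_{L+1}$ and return $\hat Z=P\Theta_{L+1}\hat VW_L$.

**Theorem 3.1.** Suppose $\varepsilon\le\lambda/8$ and $\|\Theta_0-\Theta^*\|\le\varepsilon$. Let $\mathcal D\subset\mathcal B_{\rm op}(1)$ be a finite set chosen before Algorithm 1 is called. Conditionally on the past, with probability at least $1-2(L+1)(d+|\mathcal D|)e^{-\ell}$,
$$\|\hat Z-Z\|_*\le\frac{14\,r\varepsilon^2}{\lambda},\qquad\max_{A\in\mathcal D}|\langle A,\hat Z-Z\rangle|\le\frac{16\sqrt r\,\tau\varepsilon}{\lambda}.$$

**Remark 1.** The first bound is no better than what $\hat Z=0$ achieves. The gain is in the second. When $C_{\min}\asymp1/d$ we have $\tau\asymp\varepsilon/\sqrt d$, so the second bound is smaller by a factor of order $\sqrt{rd}\asymp\sqrt k$. The set $\mathcal D$ may depend on the pilot estimate, which is why new probes are needed.

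## 4 Low-rank bandit algorithm

Least squares on an optimal design multiplies model error by $\sqrt k$. However, it multiplies only the error *on the support of the design*. We therefore fix the design first and call FreshSchur afterwards. The rest is phased elimination as in Lattimore et al. (2020). Set
$$\ell=\ln(42d^3T^2),\qquad n=\Big\lceil\max\Big\{\sigma\sqrt{\frac{rGT}{S\lambda}},\ \frac{1024\,\sigma^2\ell B_{\min}}{\lambda^2}\Big\}\Big\rceil,\qquad\beta=\frac{80\,r\sqrt d\,\tau\varepsilon}{\lambda}.$$

> **Algorithm 2: FS-Elim (FreshSchur-based elimination)**
>
> Take a pilot probe of size $n$ and define $\phi$ by (2), regarded as a vector. Set $\mathcal A_1=\mathcal A$. For $j=1,2,\dots$, until round $T$:
>
> 1. Set $m_j=9k\,2^j$ and $w_j=\sigma k\sqrt{8\ell/m_j}+\beta$.
> 2. Apply Lemma 2.1 to a G-optimal design for $\phi(\mathcal A_j)$, obtaining a distribution $\pi_j$ on $\mathcal A_j$.
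> 3. Call FreshSchur to obtain $\hat Z_j$.
> 4. Pull each $A\in\operatorname{supp}\pi_j$ exactly $\lceil m_j\pi_j(A)\rceil$ times. With sums over these pulls, set $\Gamma=\sum_t\phi(A_t)\phi(A_t)^\top$, $\alpha_t(A)=\phi(A)^\top\Gamma^\dagger\phi(A_t)$, and
> $$\hat f_j(A)=\langle A,\hat Z_j\rangle+\sum_t\alpha_t(A)\big(y_t-\langle A_t,\hat Z_j\rangle\big).$$
> 5. Set $\mathcal A_{j+1}=\{A\in\mathcal A_j:\hat f_j(A)\ge\max_{\mathcal A_j}\hat f_j-2w_j\}$.

**Theorem 4.1 (Regret upper bound).** Under Assumptions 1 and 2, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(\ell^2\sigma\sqrt{r\kappa GT}+\ell^3S\Big(d^2+\frac{\sigma^2B_{\min}}{\lambda^2}\Big)\Big).$$
If $C_{\min}\ge C$, the leading term is $\tilde O(\sigma d\sqrt{rhT})$ by (1).

**Remark 2.** Relative to LPA-ESTR, the factor $\kappa$ becomes $\sqrt{r\kappa}$, and the factor $d^{1/4}$ becomes $(d\nu/B_{\min})^{1/4}$. The latter is a constant whenever $B_{\min}\asymp d/C_{\min}$. At fixed rank it is $O(d^{1/4})$ on every arm set.

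**Remark 3.** Constant-factor approximations to the designs suffice, with adjusted constants. For a finite arm set, the running time is then polynomial in $d$, $T$ and $|\mathcal A|$. For an infinite set it depends on how the set is presented.

## 5 Lower bounds

Both lower bounds use $N(0,\sigma^2)$ noise. The first concerns the operator norm ball, which has the best possible values of $B_{\min}$ and $C_{\min}$.

**Theorem 5.1.** Let $\mathcal A=\mathcal B_{\rm op}(1)$, $\kappa\ge2r$ and $T\ge2\sigma^2r^2d^2/\lambda^2$. For every learner there is a $\Theta^*$ satisfying Assumption 2 with
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\sigma rd\sqrt T}{120}.$$

The second grows with the condition numbers.

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. Let $0<C\le1/(4d)$ and $\kappa\ge2r$, with $\kappa=2$ if $r=1$. There is a finite arm set satisfying Assumption 1, with $C_{\min}\ge C$, such that for every $T\ge\max\{d^3,\sigma^2d^5/\lambda^2\}$ and every learner, some $\Theta^*$ satisfying Assumption 2 has
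$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\frac{\bar h^{1/4}}{(\ln\bar h)^{3/4}}\ \sigma d\sqrt T .$$

The construction tilts one singular vector of $\Theta^*$ by a small vector $x$, made of about $d/b$ unknown codewords of length $b$. Each codeword carries about $\sqrt b$ nats. There are two kinds of arms.

- *Cheap arms* guess the codewords and respond to $x$ only quadratically. On the full sphere, a learner could improve weak guesses step by step (Lattimore and Hao, 2021; Huang et al., 2021). Our codebook is too small to contain the intermediate guesses, so relying on these arms costs regret $\sigma db^{1/4}\sqrt T$.
- *Informative arms* respond to $x$ linearly, but each pull costs regret of order $S$. For $b\le h$, decoding with them is no cheaper.

Combining the three theorems answers both questions.

**Corollary 5.3.**

(a) If $C\le 1/d$ with $C\asymp1/d$, $\kappa\ge 2r$ with $\kappa\asymp r$, and $T\ge d^2\max\{2\sigma^2r^2/\lambda^2,\lambda^2/\sigma^2\}$, then $R_T^*(C,\kappa)=\tilde\Theta(\sigma rd\sqrt T)$.

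(b) If $C$ and $\kappa$ are as in Theorem 5.2 and $T\ge hd^5\max\{\sigma^2/\lambda^2,\lambda^2/\sigma^2\}$, then
$$\tilde\Omega\big(\max\{r,\bar h^{1/4}\}\big)\le\frac{R^*_T(C,\kappa)}{\sigma d\sqrt T}\le\tilde O\big(\sqrt{rh}\big).$$
In particular, when $T$ is also polynomial in $d$, we have $R_T^*=\sigma d^{1+o(1)}\sqrt T$ if and only if $h=d^{o(1)}$.

In both parts, the condition on $T$ makes the additive term of Theorem 4.1 at most the displayed upper bound. The last sentence uses $r\le\kappa\le h$.

**Remark 4.** For $4d^2\le B\le d^3$, take $r=1$ and $C=d/B$. The arm set of Theorem 5.2 then has $B_{\min}\le B$ and forces regret $\tilde\Omega(\sigma d^{1/2}B^{1/4}\sqrt T)$. Taking $r=2$ and $C=1/(4d)$ instead shows that a factor $\min\{\kappa,d\}^{1/4}$ is necessary, up to logarithms, even on well-conditioned arm sets.

**Comparison with prior work.** The $\Omega(rd\sqrt T)$ bound of Lu et al. (2021) uses $\|\Theta^*\|_F=O(rd/\sqrt T)$. It therefore does not apply under a fixed lower bound on the singular values. Theorem 5.1 covers that case by adapting the unit-ball argument of Rusmevichientong and Tsitsiklis (2010). The $T^{2/3}$ lower bound of JZJ (Theorem 6.1) depends on $C_{\min}$, but it is $O(\sigma d\sqrt T)$ throughout its stated parameter range. Theorem 5.2 exceeds this by a factor of up to $d^{1/4-o(1)}$.

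## 6 Conclusion

The factor $d^{1/4}$ in the bound of JZJ can be removed on every well-conditioned arm set, and the resulting rate $\sigma rd\sqrt T$ is minimax optimal up to logarithms. At fixed rank, a polynomial loss of conditioning forces a polynomial loss in regret.

Two questions remain open. One is the exponent of $h$, which we place between $1/4$ and $1/2$ for $h\le d$. The other is whether $B_{\min}=O(d^2)$ suffices for the optimal rate without a condition on $C_{\min}$.

# Appendix

## A Additional related work

**Low-rank bandits with specific arm sets.** The closest precedent for our upper bound is Jedra et al. (2024). For arms $e_ie_j^\top$, they reduce to a misspecified linear bandit and control the misspecification by entrywise subspace bounds. Lattimore and Hao (2021) and Huang et al. (2021) obtain regret linear in $d$ on spheres and balls. Blanchard et al. (2026) settle adversarial bandit PCA on the sphere. Liu et al. (2026) obtain matching bounds when a finite menu is drawn afresh in each round. None of these results covers a general fixed arm set.

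**Low-rank matrix estimation.** Lee et al. (2025) prove nearly instance-wise optimality for an extension of the JZJ estimator. Algorithm 1 combines three known ideas: recovering a block through a Schur complement (Cai et al., 2016), debiasing by sample splitting (for example, Xia and Yuan, 2021), and expanding an inverse with independent samples (for example, Neu and Olkhovskaya, 2020). The fact that only the error on the design's support is amplified is implicit in the proofs of Lattimore et al. (2020).

**Lower bounds.** Splitting the arms into informative and low-regret ones is due to Hao et al. (2020), and JZJ use it as well. Nearly orthogonal codebooks appear in Du et al. (2020). Rajaraman et al. (2024) study how slowly information accumulates under nonlinear links. Our argument must keep a learner from decoding while it collects about $\sqrt b$ nats per codeword from both kinds of arms.

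## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

By Carathéodory's theorem, we may assume that $\pi$ has finite support. Batson et al. (2012, Theorem 3.1) show that for finitely many $v_i\in\mathbb R^{m+1}$ there are weights $s_i\ge0$, at most $9(m+1)$ of them nonzero, with
$$\sum_i v_iv_i^\top\preceq\sum_i s_iv_iv_i^\top\preceq4\sum_i v_iv_i^\top.$$
Apply this to $v_a=\sqrt{\pi(a)}\,(a,1)$. The last diagonal entry gives $1\le\sum_as_a\pi(a)\le4$. Normalizing the weights $s_a\pi(a)$ gives $\pi'$. ∎

### B.2 The error of one probe

**Lemma B.1.** Let $E$ be the error of a probe. Then $\|E\|\le\varepsilon$ with probability at least $1-2de^{-\ell}$. For any fixed $W$ of rank at most $r$, $|\langle W,E\rangle|\le\sqrt r\,\tau\|W\|$ with probability at least $1-2e^{-\ell}$.

*Proof.* Let $Q=Q(\pi^\circ)$. It dominates one eighth of the covariance of each optimal design, so $B(Q)\le8B_{\min}$ and $\lambda_{\min}(Q)\ge C_{\min}/8$.

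Write $E=\sum_t\eta_tM_t$ with deterministic $M_t$. The matrix $\sum_t\operatorname{vec}(M_t)\operatorname{vec}(M_t)^\top$ is the inverse Gram matrix of the probe, so it is at most $Q^{-1}/n$. For a unit vector $u$,
$$u^\top\sum_tM_tM_t^\top u=\sum_j\sum_t\langle M_t,ue_j^\top\rangle^2\le 8B_{\min}/n,$$
and likewise for $\sum_tM_t^\top M_t$. If $v$ bounds the norms of both sums, then $\mathbb P(\|E\|\ge z)\le2d\,e^{-z^2/(2\sigma^2v)}$ (Tropp, 2012, Corollary 3.7, applied to symmetric dilations). This proves the first claim.

For unit vectors $u,v$, Cauchy–Schwarz gives $\|uv^\top\|_{Q^{-1}}^2\le B(Q)$. Hence
$$\|W\|^2_{Q^{-1}}\le B(Q)\|W\|_*^2\le rB(Q)\|W\|_F^2.$$
Together with the eigenvalue bound, this gives $\|W\|_{Q^{-1}}^2\le8\nu\|W\|_F^2\le8\nu r\|W\|^2$. So $\langle W,E\rangle$ is subgaussian with variance proxy $8\sigma^2\nu r\|W\|^2/n$, and the second claim follows. ∎

### B.3 Proof of Theorem 3.1

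Write $E_i=\Theta_i-\Theta^*$ and $\rho=2\varepsilon/\lambda\le1/4$. Define the blocks
$$K=\hat U^\top\Theta^*\hat V,\qquad X=P\Theta^*\hat V,\qquad Y=\hat U^\top\Theta^*P'.$$

**Step 1: The Schur complement.** The corresponding blocks of $\Theta_0$ are $\hat\Sigma$, $0$ and $0$. Hence $\|K-\hat\Sigma\|$, $\|X\|$ and $\|Y\|$ are at most $\varepsilon$. By Weyl's inequality, $\hat\Sigma$ and $K$ are invertible, and both inverses have norm at most $2/\lambda$.

Since $K$ is invertible and $\Theta^*$ has rank $r$, the columns of $\Theta^*\hat V$ span the column space of $\Theta^*$. Thus $\Theta^*=\Theta^*\hat VK^{-1}\hat U^\top\Theta^*$. It follows that
$$Z=XW^*,\qquad W^*=K^{-1}Y,\qquad\|W^*\|\le\rho .$$

**Step 2: The uniform bound.** Put $D_i=W_i-W^*$, $F=I-\hat\Sigma^{-1}K$ and $R_i=P'-\hat VW_{i-1}$. Then $\|F\|\le\rho\le1/4$ and $\hat U^\top\Theta^*R_i=-KD_{i-1}$. Therefore
$$D_i=FD_{i-1}+\hat\Sigma^{-1}\hat U^\top E_iR_i,\qquad\hat Z-Z=XD_L+PE_{L+1}\hat VW_L.\tag{3}$$

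Assume $\|E_i\|\le\varepsilon$ for $i=1,\dots,L+1$. We show by induction that $\|D_i\|\le3\rho$. This holds for $D_0=-W^*$. If it holds for $i-1$, then $\|W_{i-1}\|\le4\rho\le1$ and $\|R_i\|\le2$. Hence $\|D_i\|\le3\rho/4+2\rho\le3\rho$.

Both terms of $\hat Z-Z$ in (3) have rank at most $r$. So $\|\hat Z-Z\|_*\le r\varepsilon(3\rho+4\rho)=14r\varepsilon^2/\lambda$.

**Step 3: The bound on $\mathcal D$.** Unrolling (3) gives
$$\langle A,\hat Z-Z\rangle=\sum_{i=1}^{L+1}\langle N_i,E_i\rangle-\langle A,XF^LW^*\rangle,$$
where
$$N_i=\hat U\hat\Sigma^{-1}(F^\top)^{L-i}X^\top AR_i^\top\quad(i\le L),\qquad N_{L+1}=PAW_L^\top\hat V^\top .$$
For $A\in\mathcal D$, each $N_i$ has rank at most $r$ and is determined before probe $i$. Applied conditionally, Lemma B.1 gives $|\langle N_i,E_i\rangle|\le\sqrt r\,\tau\|N_i\|$. By a union bound, these events and those of Step 2 hold together with the stated probability.

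On their intersection, $\|N_i\|\le2\rho\,4^{-(L-i)}$ for $i\le L$, and $\|N_{L+1}\|\le4\rho$. Since $4^{-L}\le 1/d$ and $\varepsilon\le\sqrt d\,\tau$,
$$|\langle A,XF^LW^*\rangle|\le r\varepsilon\rho/d\le\sqrt r\,\tau\rho.$$
The total is at most $(8/3+4+1)\sqrt r\,\tau\rho\le16\sqrt r\,\tau\varepsilon/\lambda$. ∎

## C Proof of Theorem 4.1

The choice of $n$ ensures $\varepsilon\le\lambda/8$. At most $J=\lceil\log_2T\rceil$ phases begin within the horizon. For the analysis, let all $J$ run to completion.

**Part 1: Accuracy in one phase.** By Kiefer and Wolfowitz (1960), a G-optimal design has leverage at most $k$ at every point of $\phi(\mathcal A_j)$, working within its span. So $\pi_j$ has leverage at most $4k$, and at most $9(k+1)\le m_j$ support points. Step 4 therefore uses at most $2m_j$ pulls. For every $A\in\mathcal A_j$,
$$\sum_t\alpha_t(A)\phi(A_t)=\phi(A),\qquad\sum_t\alpha_t(A)^2\le\frac{4k}{m_j},\qquad\sum_t|\alpha_t(A)|\le\sqrt{8k}\le4\sqrt{rd}.$$
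By (2),
$$\hat f_j(A)-\langle A,\Theta^*\rangle=\langle A,\hat Z_j-Z\rangle-\sum_t\alpha_t(A)\langle A_t,\hat Z_j-Z\rangle+\sum_t\alpha_t(A)\eta_t .$$

Apply Theorem 3.1 with $\mathcal D=\operatorname{supp}\pi_j$, which is chosen before the call. The first two terms are then at most
$$\frac{14r\varepsilon^2}{\lambda}+4\sqrt{rd}\cdot\frac{16\sqrt r\,\tau\varepsilon}{\lambda}\le\beta$$
in total absolute value.

The third term equals $\langle(\Gamma^\dagger)^{1/2}\phi(A),\xi\rangle$, where $\xi=(\Gamma^\dagger)^{1/2}\sum_t\phi(A_t)\eta_t$. In an orthonormal basis of the range of $\Gamma$, the vector $\xi$ has at most $k$ coordinates, each $\sigma$-subgaussian. So $\|\xi\|\le\sigma\sqrt{2k\ell}$ with probability at least $1-2ke^{-\ell}$. On these events,
$$\sup_{A\in\mathcal A_j}|\hat f_j(A)-\langle A,\Theta^*\rangle|\le w_j.\tag{4}$$

We have $|\mathcal D|\le18d^2$, $L+1\le d$ and $J\le T$. The failure probability over the pilot and all phases is therefore at most $42d^3Te^{-\ell}=1/T$. Every gap is at most $2S$, so failure adds at most $2S$ to the expected regret.

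**Part 2: Summing the regret.** Under (4), an optimal arm is never eliminated, and every arm in $\mathcal A_{j+1}$ has gap at most $4w_j$. There are three contributions.

- The $1+J(L+1)=O(\ell^2)$ probes cost $O(\ell^2S(n+d^2))$.
- Step 4 of the first phase costs $O(Sk)$.
- Any later phase that begins within the horizon has $m_{j-1}\le T$. Step 4 of these phases costs at most
$$4\beta T+\sum_j8m_j\,\sigma k\sqrt{8\ell/m_{j-1}}=4\beta T+O(\sigma k\sqrt{\ell T}).$$

Now $\beta=1280\,r\sigma^2\ell G/(n\lambda)$, so $\beta T\le1280\,\ell\sigma\sqrt{r\kappa GT}$. Also
$$Sn\le\sigma\sqrt{r\kappa GT}+O(S+S\sigma^2\ell B_{\min}/\lambda^2).$$
Finally, $k\le2rd\le2\sqrt{r\kappa G}$ by (1). Adding the contributions proves the theorem. ∎

## D Proof of Theorem 5.1

Let $p=r(d-r)\ge rd/2$ and $\delta^2=\sigma/(\lambda\sqrt{10T})$. The condition on $T$ gives $p\delta^2\le1/4$. Draw $X$ uniformly from $\{\pm\delta\}^{(d-r)\times r}$ and set
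$$\Theta_X=\lambda\begin{bmatrix}I_r&0\\X&0\end{bmatrix}.$$
Its nonzero singular values lie in $[\lambda,2\lambda]$, so Assumption 2 holds.

**Step 1: Regret controls estimation error.** Write the first $r$ columns of $\Theta_X$ in polar form $U\Omega$, where $\Omega=\lambda(I+X^\top X)^{1/2}\succeq\lambda I$. Let $A'$ be the first $r$ columns of an arm $A$, and let $A''$ be the last $d-r$ rows of $A'$. The symmetric part of $I-U^\top A'$ is positive semidefinite, and $\|A'\|_F^2\le r$. So the gap of $A$ is
$$\operatorname{tr}\big(\Omega(I-U^\top A')\big)\ge\lambda(r-\langle U,A'\rangle)\ge\tfrac\lambda2\|A'-U\|_F^2 .$$
The lower block of $U$ is $X(I+X^\top X)^{-1/2}$. Its Frobenius distance from $X$ is at most $\|X\|_F^3/2\le\|X\|_F/8$. Hence the gap is at least
$$\tfrac\lambda4\|A''-X\|_F^2-\tfrac{\lambda}{128}p\delta^2.\tag{5}$$

**Step 2: Each coordinate is hard to estimate.** For a coordinate $i$ of $X$, let $M_i=\mathbb E\sum_t(A''_{t,i}-X_i)^2$. Suppose $M_i<T\delta^2/4$. Flipping $X_i$ changes the mean reward by $2\lambda\delta |A''_{t,i}|$. Averaged over $X$, the KL divergence between the original and flipped histories is
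$$\frac{2\lambda^2\delta^2}{\sigma^2}\,\mathbb E\sum_t(A''_{t,i})^2\le\frac{2\lambda^2\delta^2}{\sigma^2}(2M_i+2T\delta^2)\le\frac12 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Thus $\mathbb P(A''_{t,i}X_i\le0)\ge1/4$ for every $t$. This gives $M_i\ge T\delta^2/4$, a contradiction.

So $M_i\ge T\delta^2/4$ for all $i$. By (5), the Bayes regret is at least $\frac7{128}\lambda p\delta^2T\ge\sigma rd\sqrt T/120$. ∎

## E Proof of Theorem 5.2

Let $b=\lfloor\min\{h,d/2\}\rfloor$. If $b$ is below an absolute constant, so is $\bar h$, and a bound of order $\sigma d\sqrt T$ suffices. We handle that case in Section E.4. Until then, $b$ is larger than a suitable absolute constant.

### E.1 The construction

**Parameters.** Set
$$u=1000\ln b,\qquad s=\big\lfloor\sqrt{b/(4u)}\big\rfloor,\qquad H=\frac{su}{10},\qquad q=\Big\lfloor\frac{d-r}b\Big\rfloor,\qquad a=\sqrt{dC}\le\frac12 .$$
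Define $\omega$ and $\delta$ by
$$\omega=\lambda\delta^2=\frac\sigma u\sqrt{\frac H{20T}} .$$
Then $qb\ge d/4$ and $\sqrt{bu}/40\le H\le d$. The condition on $T$ gives $\delta d\le1$.

**Codebook.** For $c,x\in\{\pm1\}^b$, call $c$ *hot for* $x$ if $\langle c,x\rangle^2>ub$. Every vector is hot for itself. The following lemma is proved in Section E.3.

**Lemma E.1.** There is a set $\mathcal C\subset\{\pm1\}^b$ with $|\mathcal C|\ge se^H$ such that:

1. Distinct $c,c'\in\mathcal C$ satisfy $|\langle c,c'\rangle|\le b/2$.
2. For each $\mathcal L\subset\mathcal C$ of size $s$, at most $e^{-H}|\mathcal C|$ codewords $x$ either belong to $\mathcal L$ or have every member of $\mathcal L$ hot for $x$.

**Environments.** Reserve one coordinate $e_0$, then $q$ blocks of $b$ coordinates, then $r-1$ further coordinates with orthogonal projector $\Pi$. We view $x=(x_1,\dots,x_q)\in\mathcal C^q$ as a vector supported on the blocks. Set
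$$\Theta_x=\lambda(e_0+\delta x)(e_0+\delta x)^\top+\mu\Pi,\qquad\lambda+(r-1)\mu=S/2 .$$
For $r\ge2$ we have $\mu\ge\lambda$. For $r=1$ the second term is absent and $S=2\lambda$. The matrix $\Theta_x$ is positive semidefinite of rank $r$, with trace $\Lambda=S/2+\omega qb\le S$. It satisfies Assumption 2.

**Arm set.** The arm set has two parts, neither of which depends on $T$.

- The *informative arms* are the signed permutation matrices multiplied by $a$. Their uniform distribution has $Q=(a^2/d)I=CI$. So the arm set spans and $C_{\min}\ge C$.
- The *cheap arms* are the orthogonal projectors $A_c=e_0e_0^\top+\Pi+\frac1b\sum_ic_ic_i^\top$ for $c\in\mathcal C^q$, with $c_i$ placed in block $i$.

A cheap arm has mean reward
$$\langle A_c,\Theta_x\rangle=\frac S2+\frac\omega b\sum_{i=1}^q\langle c_i,x_i\rangle^2.\tag{6}$$
The arm $A_x$ is optimal, with value $\Lambda$. An informative arm has value at most $\Lambda/2$, so its gap is at least $\max\{S/4,\omega qb\}$.

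Say that a round *misses* block $i$ unless a cheap arm with $c_i=x_i$ is played. By Lemma E.1(1), in every round
$$\text{gap}\ \ge\ \tfrac34\,\omega b\cdot\#\{\text{missed blocks}\}.\tag{7}$$

### E.2 The regret bound

Draw $x$ uniformly from $\mathcal C^q$. We bound the Bayes regret, so we may assume the learner is deterministic. Let $N$ be the expected number of informative pulls.

**Step 1: A monitor for one block.** Fix a block $i$. For the analysis only, we attach a monitor that the learner does not see. It keeps a list $\mathcal L\subset\mathcal C$, initially empty.

Call a round *critical* if the learner plays a cheap arm whose component $c_i$ is hot for $x_i$ and is not in $\mathcal L$. After a critical round, independently with probability $\theta=b^3/T$, the monitor reports the integer $\langle c_i,x_i\rangle$ and adds $c_i$ to $\mathcal L$. It stops when $|\mathcal L|=s$ or after round $T$.

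Let $U_i$ be the number of critical rounds up to the stop. The expected number of reports equals $\theta\,\mathbb EU_i$ and is at most $s$. Hence
$$\mathbb EU_i\le s/\theta=sT/b^3.\tag{8}$$

Let $\mathcal E_i$ be the event that the final list contains $x_i$, or consists of $s$ codewords that are all hot for $x_i$. Outside $\mathcal E_i$, the monitor runs for all $T$ rounds, and every round with $c_i=x_i$ is critical. Therefore
$$\mathbb E\,\#\{\text{rounds that do not miss block }i\}\le T\,\mathbb P(\mathcal E_i)+sT/b^3.\tag{9}$$

**Step 2: A reference law that ignores $x_i$.** Let $\mathbb P_i$ be the joint law of $x$ and of the arms, rewards and reports up to the stop. Define $\mathbb Q_i$ with the same prior, learner and stopping rule, but with these changes:

- For an informative arm, the mean reward is computed with $x_i$ replaced by $0$.
- For a cheap arm, $\langle c_i,x_i\rangle$ in (6) is replaced by its reported value if $c_i\in\mathcal L$, and by $0$ otherwise.
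- After each cheap round with $c_i\notin\mathcal L$, a report occurs with probability $1/T$. Its value is uniform on $\{-b,-b+2,\dots,b\}$, and $c_i$ joins $\mathcal L$.

Under $\mathbb Q_i$, the final list is independent of $x_i$. Lemma E.1 then gives $\mathbb Q_i(\mathcal E_i)\le e^{-H}$. For lists with fewer than $s$ entries, this uses $|\mathcal C|\ge se^H$. Data processing applied to the indicator of $\mathcal E_i$ gives
$$\mathbb P(\mathcal E_i)\le\frac{\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)+\ln2}{H}.\tag{10}$$

**Step 3: Bounding the divergence.** By the chain rule, the divergence has three parts.

*Reports.* A critical round contributes at most $\theta\ln(\theta T(b+1))+2/T$. Any other round contributes at most $-\ln(1-1/T)\le2/T$. By (8), the total is at most
$$s\ln\big(b^3(b+1)\big)+2\le5s\ln b=H/20 .$$

*Cheap rewards.* The two means agree if $c_i\in\mathcal L$. Otherwise they differ by at most $\omega b$ in a critical round, and by at most $\omega u$ in a noncritical one. By (8), the total is at most
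$$\frac{\omega^2}{2\sigma^2}\Big(Tu^2+b^2\cdot\frac{sT}{b^3}\Big)\le\frac{\omega^2u^2T}{\sigma^2}=H/20 .$$

*Informative rewards.* Let $\Delta_i(A)$ be the difference of the two means. Replacing $x_i$ by $0$ changes $\Theta_x$ only in the rows and columns of block $i$. The changes have size $\lambda\delta$ in row and column $0$, and size at most $\lambda\delta^2$ elsewhere.

An informative arm has one nonzero entry in row $0$ and one in column $0$. It has at most $2b$ nonzero entries in the rows and columns of any block. Since $b\sqrt q\,\delta\le d\delta\le1$,
$$\Big(\sum_i\Delta_i(A)^2\Big)^{1/2}\le2a\lambda\delta+2ab\lambda\delta^2\sqrt q\le4a\lambda\delta .$$
Summed over all blocks, these rounds contribute at most $8a^2\lambda\omega N/\sigma^2$.

Combining the three parts,
$$\frac1q\sum_{i=1}^q\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)\le\frac H{10}+\frac{8a^2\lambda\omega N}{q\sigma^2}.\tag{11}$$

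**Step 4: Two cases.** Let $N_0=qH\sigma^2/(160a^2\lambda\omega)$.

If $N\le N_0$, then (10) and (11) give
$$\frac1q\sum_i\mathbb P(\mathcal E_i)\le\frac3{20}+\frac{\ln2}H\le\frac14.$$
By (9), the expected total number of misses is at least $qT/2$. By (7), the Bayes regret is at least $\frac38\omega bqT\ge\frac3{32}\omega dT$.

If $N>N_0$, the informative pulls alone cost at least $SN_0/4$. We have $S/(a^2\lambda)=h\ge b$ and $H\sigma^2=20T\omega^2u^2$. Hence
$$\frac{SN_0}4=\frac{hq\,u^2\omega T}{32}\ge\frac3{32}\,\omega dT .$$

In both cases the Bayes regret is at least
$$\frac3{32}\,\omega dT=\frac{3}{32\sqrt{20}}\cdot\frac{\sqrt H}{u}\,\sigma d\sqrt T\ \ge\ c'\,\frac{b^{1/4}}{(\ln b)^{3/4}}\,\sigma d\sqrt T$$
for an absolute constant $c'>0$. Since $\bar h/3\le b\le\bar h$, this proves the theorem for large $b$.

### E.3 Proof of Lemma E.1

Draw $M=\lceil e^{su/2}\rceil$ independent uniform vectors from $\{\pm1\}^b$. Note that $\ln(2M)\le su=o(b)$ and $s^2u\le b/4$. We show that three properties hold with probability tending to one as $b\to\infty$.

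*Pairwise products.* By Hoeffding's inequality, property 1 fails with probability at most $M^2e^{-b/8}$. When it holds, the vectors are distinct.

*Signed sums.* Let $v$ be a sum of $s$ of the vectors, with fixed indices and signs. Its coordinates are independent sums of $s$ random signs, so $\mathbb Ee^{v_l^2/(4s)}\le\sqrt2$. Thus
$$\mathbb P(\|v\|^2>4sb)\le(\sqrt2/e)^b\le e^{-b/2}.$$
There are at most $(2M)^s\le e^{b/4}$ such sums. With probability at least $1-e^{-b/4}$, all of them satisfy $\|v\|^2\le4sb$.

*Hot lists.* Fix $s$ indices and condition on their vectors, assuming that all their signed sums satisfy this bound. If all $s$ vectors are hot for $x$, then some signed sum has $\langle v,x\rangle>s\sqrt{ub}$. For an independent uniform $x$, Hoeffding's inequality bounds the probability of this by $2^se^{-su/8}$.

The other $M-s$ vectors are independent. So at most $2^se^{-su/8}M+M^{3/4}$ of them have all $s$ vectors hot, except with probability $e^{-2\sqrt M}$. Since $s\le\ln M$, a union bound over the at most $M^s$ index sets leaves a vanishing failure probability.

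When all three properties hold, the fraction in property 2 is at most
$$2^se^{-su/8}+M^{-1/4}+s/M\le2^{s+1}e^{-su/8}\le e^{-su/10}=e^{-H}.$$
This also shows that $M\ge se^H$. ∎

### E.4 The case of bounded $b$

Use the construction of Section E.1 with block length $2$ and codebook $\mathcal C=\{(1,1),(1,-1)\}$. We first treat $d-r\ge2$. Then $q=\lfloor(d-r)/2\rfloor\ge d/8$. Take $\omega=\lambda\delta^2=\sigma/\sqrt{8T}$, so again $\delta d\le1$ and (7) holds.

Switching the codeword $x_i$ changes the mean of a cheap arm by $2\omega$. By the bound in Step 3 and the triangle inequality, the changes for an informative arm have squares summing over $i$ to at most $64a^2\lambda\omega$. The divergence caused by a switch, averaged over $x$ and $i$, is therefore at most
$$\frac14+\frac{32a^2\lambda\omega N}{q\sigma^2}.$$

If $N\le q\sigma^2/(128a^2\lambda\omega)$, this is at most $1/2$. As in Appendix D, at least $qT/4$ misses then occur in expectation, and the regret is at least $\frac38\omega qT$. Otherwise the regret is at least $SN/4\ge hq\sigma^2/(512\omega)$. Both bounds are $\Omega(\sigma d\sqrt T)$.

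The only remaining case is $d=2$, $r=1$, where $\bar h=2$ and $C\le1/8$. Let $\mathcal A$ be the eight signed permutation matrices, so that $C_{\min}=1/2$. Let $\Theta_\pm=e_1(\lambda\pm\omega,\lambda\mp\omega)$ with $\omega=\sigma/(2\sqrt T)\le\lambda$. Both matrices satisfy Assumption 2. Their mean rewards differ by at most $2\omega$, so the divergence between the histories is at most $1/2$. No arm is optimal for both, and every suboptimal arm has gap at least $2\omega$. By Pinsker's inequality, the Bayes regret is at least $\omega T/2=\sigma\sqrt T/4$. This completes the proof of Theorem 5.2. ∎
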